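# A SHARP CONVERGENCE THEOREM FOR DIRECT SEARCH WITH NOISY FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the direct search algorithm of Anderson and Ferris, applied to a continuously differentiable function with compact lower level sets. At step size $2^{-l}$ the noise is assumed to be non-degenerate and uniformly integrable on a scale $\sigma_l$, where the $\sigma_l$ are summable and successive values have bounded ratios. We prove that, with probability 1, all cluster points are stationary whenever the tails of the noise satisfy an explicit series condition. The expansion thresholds may be arbitrary positive numbers, and neither Normal noise nor a global Lipschitz constant is needed. For symmetric unbounded noise whose law does not depend on the point, the condition is also necessary, for every such function. For Normal noise it reads $\liminf \sqrt l\,2^l\sigma_l=0$. We also prove convergence to a strict local minimizer when the noise is Normal or a sample mean, its standard deviation is of the order of the squared step size, and the function is twice continuously differentiable with non-degenerate stationary points.

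**1. Introduction.** Direct search methods are often used when function values come from a simulation or an experiment. Such values can be made more accurate by averaging, and the user has to decide how quickly the accuracy should improve as the step size $\Delta$ falls.

Anderson & Ferris (2001) proposed a simplicial method for this situation, which reflects, expands and contracts a finite set of points. Their main result (Theorem 3.4 of their paper) is that, with probability 1, cluster points exist, are stationary and share one function value, to which the observed values converge in probability. They assume that the objective is continuously differentiable and globally Lipschitz with compact lower level sets. They also assume that the noise is Normal with standard deviation of order $\Delta^{1+k_2}$ for a small $k_2>0$, and that the improvement required for an expansion is bounded away from zero. This last assumption makes the number of expansions finite, and they leave its removal as an open problem. They also expect that the Lipschitz assumption can be weakened, suggest that their balance between noise and step size may be best possible, and note that they cannot show a cluster point to be a local minimum.

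Other work has mostly concerned different algorithms; see the survey by Larson, Menickelly & Wild (2019). Trosset (2000) argued that reliable comparisons need sample sizes growing faster than $\Delta^{-2}$. Sriver, Chrissis & Abramson (2009) combined pattern search with ranking and selection, and Kim & Zhang (2010) gave growth conditions on the sample size under which direct search on sample means converges.

Another approach accepts a step only when it shows a sufficient decrease. With finite variance the usual requirement is then of order $\Delta^{-4}$ observations per point (Audet, Dzahini, Kokkolaras & Le Digabel 2021, Dzahini 2022). The smallest published requirement that we know of under moment assumptions, for independent observations, is due to Rinaldi, Vicente & Zeffiro (2024). They need order $\Delta^{-2p/(p-1)}$ observations when the noise has a finite moment of order $p\ge2$, and they allow nonsmooth objectives. Palmieri, Rinaldi & Shashaani (2026) use a similar tail condition in a method with extrapolation. Ding, Rinaldi & Vicente (2025) reduce the expected sample size for Normal noise by sequential testing. These results give sufficient conditions, and they do not apply to the method of Anderson and Ferris, which accepts any apparent improvement on reflection and is not confined to a grid.

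In this paper we analyze that method without changing it. Our standing assumptions are those summarized in the abstract. There are three main conclusions.

First, the restriction on expansions can be dropped, together with the Lipschitz and Normality assumptions, and the observed values converge with probability 1 (Theorem 3.4). The reason is that non-degenerate noise acts, on average, as a sufficient decrease test.

Second, we determine how much noise can be tolerated. Our condition is necessary as well as sufficient for symmetric unbounded noise whose law does not depend on the point (Theorem 4.3). With Normal noise the boundary lies at standard deviation $\Delta/\sqrt{\log(1/\Delta)}$. Thus a standard deviation which is merely $o(\Delta)$ is not enough, and it can lead to failure with probability 1 (Theorem 4.5). For sample means, order $\Delta^{-3}$ observations suffice with finite variance. With a finite third moment, any unbounded multiple of $\Delta^{-2}\log(1/\Delta)$ suffices. The corresponding exponents of Rinaldi et al. (2024) are 4 and 3.

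Finally, Normal or averaged noise of order $\Delta^2$ keeps the method from converging to a saddle point, for twice continuously differentiable functions with non-degenerate stationary points (Theorem 5.1). This holds even if the search directions never change.

**2. Description of the algorithm.** We use the terminology of Anderson & Ferris (2001). A *structure* is a set $S$ of $m\ge n+1$ points in $\Re^n$. Its thickness and size are measured by
$$d(S)=\min_{x\in S,\ |u|=1}\ \max_{x'\in S}|(x-x')^Tu|,\qquad D(S)=\max_{x,x'\in S}|x-x'|.$$
Each structure has an integer *level* $l\ge0$. We write $\Delta_l=2^{-l}$ and require, for fixed $z_1,z_2>0$, that
$$z_1\Delta_l\le d(S)\le D(S)\le z_2\Delta_l. \tag{2.1}$$
For $v\in S$ let
$$\mathbf{reflect}(S,v)=\{2v-x\mid x\in S\},\qquad \mathbf{expand}(S,v)=\{2x-v\mid x\in S\}.$$
These have levels $l$ and $l-1$. The structure $\mathbf{contract}(S,v)$ may be any structure of level $l+1$ that contains $v$ and satisfies (2.1), for example $\{(v+x)/2\mid x\in S\}$. The rule that selects it may use earlier iterations and independent randomization.

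An evaluation at a point $x$ of a structure of level $l$ returns the apparent value $\hat f(x)=f(x)+\xi$. Given all that has happened before, the error $\xi$ has the law of a random variable $\xi_l(x)$, and this law depends measurably on $x$. We call the noise *standard* in either of two cases:

- $\xi_l(x)$ is $N(0,\sigma_l^2)$;
- $\xi_l(x)$ is the mean of $N_l$ independent copies of a fixed variable $W$ with mean zero and finite positive variance. In this case $\sigma_l^2=\mathrm{Var}(W)/N_l$.

We write $F(S)$ for the least apparent value on $S$. A point $v(S)$ attaining it is the *pivot*. Reflection and expansion keep the apparent value at the point about which they are made, and every other evaluation is new. In particular all $m$ points of a contracted structure are evaluated afresh. The algorithm is shown in Figure 2.1.

```
given S^0 at level l_0 and thresholds η_1, η_2, ... > 0
set b_0 = F(S^0)
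for i = 0, 1, 2, ...
    v^i = v(S^i);   T^i = reflect(S^i, v^i)
    if F(T^i) < F(S^i) then
        U^i = expand(T^i, v^i)
        if l_i > 0 and F(U^i) < min(b_i, F(T^i)) - η_{l_i}
        then S^{i+1} = U^i;  l_{i+1} = l_i - 1             (expansion)
        else S^{i+1} = T^i;  l_{i+1} = l_i                 (reflection)
    else S^{i+1} = contract(S^i, v^i);  l_{i+1} = l_i + 1  (contraction)
    b_{i+1} = min(b_i, F(S^{i+1}))
```

FIG. 2.1. *The algorithm of Anderson and Ferris*

We put $y_i=F(S^i)=\hat f(v^i)$, $e_i=y_i-f(v^i)$ and $h_i=\Delta_{l_i}$. Notice that $b_i=\min_{j\le i}y_j$, that $y_i$ can increase only at a contraction, and that $y_{i+1}$ always comes from an evaluation made during iteration $i$.

**3. Convergence of the algorithm.** Let $\sigma_l>0$ be a scale for the noise at level $l$, and let
$$Q_l(c)=\sup_{x,a}\ \mathrm{Prob}(a\le\xi_l(x)\le a+c\sigma_l).$$
The following assumptions are in force for the rest of the paper.

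B1 The function $f$ is continuously differentiable and has compact lower level sets.

B2 The sum $\bar\sigma=\sum_l\sigma_l$ is finite, and $1/R\le\sigma_{l+1}/\sigma_l\le R$ for some $R$ and all $l$.

B3 The family of all $\xi_l(x)/\sigma_l$ is uniformly integrable. Moreover $\lim_{c\downarrow0}\limsup_{l\to\infty}Q_l(c)=0$, and for each $l$ there is a $c>0$ with $Q_l(c)<1$.

Assumption B3 allows noise that is discrete, biased or dependent on the point. Given B2, standard noise satisfies B3, since $\xi_l/\sigma_l$ has mean 0 and variance 1, and its distribution function converges uniformly to that of $N(0,1)$. So the setting of Anderson and Ferris, in which the noise is Normal and $\sigma_l$ lies between two constant multiples of $\Delta_l^{1+k_2}$, is included.

The accuracy of the evaluations enters through a single number. Let $p_l(\epsilon)=\sup_x\mathrm{Prob}(|\xi_l(x)|>\epsilon\Delta_l)$ and define
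$$\epsilon^*=\inf\Big\{\epsilon>0\ \Big|\ \sum_{l=0}^\infty\frac{\Delta_l}{\Delta_l+p_l(\epsilon)}=\infty\Big\}, \tag{3.1}$$
with $\inf\emptyset=\infty$. The series diverges for $\epsilon>\epsilon^*$ and converges for $0<\epsilon<\epsilon^*$.

The series has a simple interpretation. Where the gradient is of size $\epsilon$, a contraction needs an error of size about $\epsilon\Delta_l$. The algorithm therefore travels about $\Delta_l/p_l(\epsilon)$ at level $l$, and it can stall only if these distances have a finite sum. The main difficulty lies elsewhere. Every contraction may raise the apparent value, and expansions allow each level to be revisited without any fixed limit. The first two lemmas show that the total effect of these increases is finite.

It is convenient to suppose that iteration $i$ always evaluates $T^i$, $U^i$ (if $l_i>0$) and $\mathbf{contract}(S^i,v^i)$, and discards what it does not need. This does not alter the law of the iterates. Let $\mathcal F_i$ be the history just before these evaluations, including the three structures. Let $A_i$ be the largest absolute error among these evaluations, of which there are at most $3m$. Put $s_i=\sigma_{l_i}$ and $f_*=\min f$. By B2 and uniform integrability there is a finite function $\alpha$ on $[0,\infty)$, tending to zero at infinity, such that
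$$E[(A_i-Ms_i)^+\mid\mathcal F_i]\le\alpha(M)s_i. \tag{3.2}$$

LEMMA 3.1. *(a) There are $c,\theta>0$ such that, given $\mathcal F_i$, with probability at least $\theta$ either iteration $i$ is a contraction or $y_{i+1}\le y_i-cs_i$.*

*(b) For each $\delta>0$ there is a $c'>0$ such that, given $\mathcal F_i$, the probability that iteration $i$ is an expansion with $b_i-b_{i+1}<c's_i$ is at most $\delta$.*

*The constants depend only on $m$, the noise, the thresholds and, in (b), on $\delta$.*

*Proof.* By B3 we can choose $c$ with $Q=\sup_lQ_l(c)<1$. Let $\theta_0=(1-Q)/2$. For each of the $m-1$ newly evaluated points $x\in T^i$, let $a(x)$ be a $\theta_0$-quantile of $\hat f(x)$. Then
$$\mathrm{Prob}(\hat f(x)\le a(x))\ge\theta_0,\qquad \mathrm{Prob}(\hat f(x)>a(x)+cs_i)\ge1-\theta_0-Q=\theta_0.$$
If some $a(x)\le y_i-cs_i$, then $y_{i+1}\le y_i-cs_i$ with probability at least $\theta_0$. Otherwise, with probability at least $\theta_0^{m-1}$, all the new values exceed $y_i$ and there is a contraction. This proves (a) with $\theta=\theta_0^{m-1}$.

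For (b), choose $c'$ and $L$ with $Q_l(Rc')\le\delta/m$ for $l\ge L$. Reduce $c'$ so that $c'\sigma_l\le\eta_l$ for $1\le l\le L$. The event is then impossible if $l_i\le L$. If $l_i>L$, it requires one of the new values on $U^i$ to lie in $(b_i-c's_i,b_i)$. This interval has length at most $Rc'\sigma_{l_i-1}$, so the probability is at most $\delta$. ☐

Positivity of the thresholds is used only in part (b). When $\sup_lQ_l(c)\to0$ as $c\downarrow0$, as it does for Normal noise, we may take $L=0$ and allow $\eta_l=0$.

The next lemma balances changes of value against changes of step size, as is usual in the analysis of stochastic methods with a sufficient decrease test (Chen, Menickelly & Scheinberg 2018, Rinaldi et al. 2024). Here Lemma 3.1 takes the place of that test.

LEMMA 3.2. *There is a constant $C_0$ such that, for every $k$,*
$$E\Big[\sum_{i\ge k}(s_i+A_i)\ \Big|\ \mathcal F_k\Big]\le C_0\big(1+f(v^k)-f_*+|e_k|\big). \tag{3.3}$$
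*Consequently, with probability 1, $l_i\to\infty$, the sums $\sum A_i$ and $\sum|y_{i+1}-y_i|$ are finite, $y_i$ and $f(v^i)$ converge to the same limit, and $\{v^i\}$ is bounded.*

*Proof.* We condition on $\mathcal F_k$ and renumber so that $k=0$. The only fact about $b_0$ that we use is $b_0\le y_0$. Let $H=1+f(v^0)-f_*+|e_0|$. Fix $N\ge1$ and take all sums over $0\le i<N$. Put
$$V=E\sum s_i,\qquad B=E[b_0-b_N],$$
and let $V_c$ and $V_e$ be the contributions to $V$ from contractions and from expansions. All these quantities are finite.

We first bound $V$ in terms of $V_c$. Let $X_i=(A_i-Ms_i)^+$. A contracted structure contains $v^i$, so at a contraction $y_{i+1}-y_i\le|e_i|+A_i$. For $i\ge1$ we have $|e_i|\le A_{i-1}$, and the increase is then at most $M(R+1)s_i+X_{i-1}+X_i$. Also $y_N\ge f_*-M\bar\sigma-X_{N-1}$. Since
$$\sum(y_i-y_{i+1})^+=y_0-y_N+\sum(y_{i+1}-y_i)^+,$$
inequality (3.2) gives
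$$E\sum(y_i-y_{i+1})^+\le2H+M\bar\sigma+M(R+1)V_c+2\alpha(M)V.$$
By Lemma 3.1(a) the left side is at least $c\theta V-cV_c$. We fix $M$ with $4\alpha(M)\le c\theta$. As $H\ge1$, we obtain
$$V\le C_1(H+V_c) \tag{3.4}$$
for a constant $C_1$.

The number of contractions from level $l$ exceeds the number of expansions from level $l+1$ by at most one. Hence $V_c\le\bar\sigma+RV_e$. Lemma 3.1(b), with $\delta=1/(2C_1R)$, gives $V_e\le B/c'+\delta V$. Substituting these bounds in (3.4) yields
$$V\le C_2(H+B). \tag{3.5}$$

It remains to bound $B$. We have $b_N\ge\min(b_0,f_*-\max_{i<N}A_i)$ and $b_0-f_*\le H$. So, for any $M'\ge0$,
$$B\le H+M'\bar\sigma+E\sum(A_i-M's_i)^+\le H+M'\bar\sigma+\alpha(M')V.$$
Choose $M'$ with $C_2\alpha(M')\le1/2$. Then (3.5) gives $V\le C_3H$, where $C_3$ depends on neither $N$ nor the starting state. Let $N\to\infty$ and use (3.2) with $M=0$ to obtain (3.3).

Thus $\sum s_i$ and $\sum A_i$ are finite with probability 1. The first fact shows that each level is visited only finitely often. The second shows that $e_i\to0$, that $y_i$ is bounded below, and that the increases of $y_i$ are summable. Its decreases are therefore summable too. So $y_i$ and $f(v^i)$ have a common limit, and $\{v^i\}$ is bounded by B1. ☐

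We now use smoothness. The algorithm looks along every edge from the pivot in both directions, which permits an argument of the kind used by Torczon (1997) for complete polling. Let $\bar A_i$ be the largest absolute error among the apparent values on $S^i$ and on $T^i$. For $i\ge2$ we have $\bar A_i\le\max(A_{i-2},A_{i-1},A_i)$.

LEMMA 3.3. *With probability 1,*
$$\big(z_1|\nabla f(v^i)|-o(1)\big)h_i\le y_i-F(T^i)+2\bar A_i, \tag{3.6}$$
*where the $o(1)$ term is $O(h_i)$ if $\nabla f$ is locally Lipschitz. Moreover, with probability 1, if $\{v^i\}$ has a non-stationary cluster point $v^*$, then $\sum h_i<\infty$ and $v^i\to v^*$.*

*Proof.* By (2.1) there is an $x\in S^i$ with $|\nabla f(v^i)^T(x-v^i)|\ge z_1h_i|\nabla f(v^i)|$. The pivots are bounded, $h_i\to0$, and $\nabla f$ is uniformly continuous on bounded sets. So one of the points $x\in S^i$ and $2v^i-x\in T^i$ has true value at most
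$$f(v^i)-\big(z_1|\nabla f(v^i)|-o(1)\big)h_i.$$
Its apparent value is at least $F(T^i)$, because $F(T^i)\le y_i=F(S^i)$. This gives (3.6).

We have $0\le y_i-F(T^i)\le|y_i-y_{i+1}|$, so the right side of (3.6) is summable by Lemma 3.2. Take a closed ball, with center $v^*$ and radius $r>0$, on which $\nabla f$ does not vanish. The sum of the $h_i$ over the iterations with $v^i$ in this ball is then finite. Choose $k$ with $|v^k-v^*|<r/2$, so large that the part of this sum with $i\ge k$ is less than $r/(4z_2)$. Since $|v^{i+1}-v^i|\le2z_2h_i$, induction shows that all later pivots lie in the ball. Hence $\sum h_i<\infty$ and the sequence converges. ☐

We can now prove the main theorem.

THEOREM 3.4. *Suppose that B1, B2 and B3 hold, and let the thresholds $\eta_l>0$ be arbitrary. With probability 1 the pivots $v^i$ are bounded, $f(v^i)$ and $\hat f(v^i)$ converge to a common limit $\tilde f$, and every cluster point $v^*$ satisfies*
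$$f(v^*)=\tilde f,\qquad |\nabla f(v^*)|\le 2\epsilon^*/z_1.$$
*In particular, if $\epsilon^*=0$, then with probability 1 every cluster point is stationary.*

*Proof.* Only the gradient bound remains to be proved, and we may assume that $\epsilon^*<\infty$. Fix a rational $\epsilon>\epsilon^*$.

We generate the noise from independent variables $\omega_{l,j}$, uniform on $(0,1)$. If the $j$th evaluation at level $l$ is made at $x$, its error is the $\omega_{l,j}$-quantile of $\xi_l(x)$. Let $G_l$ be the first $j$ for which $\min(\omega_{l,j},1-\omega_{l,j})\le p_l(\epsilon)$. No evaluation at level $l$ before the $G_l$th has absolute error greater than $\epsilon\Delta_l$. The $G_l$ are independent and geometric with parameter $\min(1,2p_l(\epsilon))$, and $G_l=\infty$ if this parameter is zero. Hence
$$E[e^{-\Delta_lG_l}]\le1-\frac{\Delta_l}{\Delta_l+2p_l(\epsilon)}.$$
The series in (3.1) diverges, so every tail product of these expectations is zero. Thus, with probability 1,
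$$\sum_{l\ge L}\Delta_lG_l=\infty\quad\text{for every }L. \tag{3.7}$$

Suppose that there is a cluster point with $z_1|\nabla f(v^*)|>2\epsilon$. By Lemma 3.3, $v^i\to v^*$ and $\sum h_i<\infty$. For $l\ge l_0$ consider the iteration $i$ of the first contraction from level $l$. No expansion into level $l$ has yet occurred, so all the values on $S^i$ and $T^i$ were obtained at level $l$. Since $F(T^i)=y_i$, inequality (3.6) shows that $\bar A_i>\epsilon\Delta_l$ when $l$ is large. So the total number $\nu_l$ of evaluations at level $l$ is at least $G_l$ for all large $l$.

On the other hand, iteration $i$ makes at most $3m$ evaluations, all at levels $l_i-1$ or higher. Therefore
$$\sum_l\Delta_l\nu_l\le m\Delta_{l_0}+6m\sum_ih_i<\infty,$$
which contradicts (3.7). Letting $\epsilon$ decrease to $\epsilon^*$ completes the proof. ☐

For standard noise we put
$$\lambda=\liminf_{l\to\infty}\ \sqrt l\,\sigma_l/\Delta_l.$$
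For sample means, $\lambda=0$ says that $N_l\Delta_l^2/l$ is unbounded.

COROLLARY 3.5. *Suppose that B1 and B2 hold and that the noise is standard. Then $\epsilon^*=0$, and so all cluster points are stationary with probability 1, in each of the following cases:*

*(a) $\lambda=0$, and either the noise is Normal or $E|W|^3<\infty$;*

*(b) $E|W|^p<\infty$ for some $2\le p<3$, and $\limsup N_l\Delta_l^{(p+1)/(p-1)}>0$.*

*Proof.* It is enough to show, for each $\epsilon>0$, that $p_l(\epsilon)=O(\Delta_l)$ along a subsequence. For Normal noise this follows from $p_l(\epsilon)\le\exp(-\epsilon^2\Delta_l^2/(2\sigma_l^2))$.

For sample means we use the Fuk–Nagaev inequality (Nagaev 1979, Corollary 1.8). If $W_1,W_2,\dots$ are independent copies of a mean zero variable $W$ with $E|W|^p<\infty$, $p\ge2$, then
$$\mathrm{Prob}(|W_1+\dots+W_N|>t)\le CNt^{-p}+2\exp(-ct^2/N)$$
for all $t>0$, where $C,c>0$ depend only on $p$ and an upper bound for $E|W|^p$. Thus
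$$p_l(\epsilon)\le C\epsilon^{-p}N_l^{1-p}\Delta_l^{-p}+2\exp(-c\epsilon^2N_l\Delta_l^2).$$
Both terms are $O(\Delta_l)$ along the subsequence provided by (a), with $p=3$, or by (b). ☐

Part (a) contains the theorem of Anderson and Ferris. The corollary also extends to mean zero observation errors $W(x)$ for which we know only that $\sup_xE|W(x)|^p<\infty$, provided we add an independent $N(0,1)$ variable to each observation. With $\sigma_l=N_l^{-1/2}$ we then have $Q_l(c)\le c$, so B3 holds and the proof is unchanged.

**4. Necessity of the condition on the noise.** From now on the law of $\xi_l=\xi_l(x)$ does not depend on $x$, and $\theta_1=\inf_l\mathrm{Prob}(\xi_l\ge0)$ is positive. The latter holds for symmetric noise and for standard noise. We write $q_l(\epsilon)=\mathrm{Prob}(\xi_l<-\epsilon\Delta_l)$.

We show that the algorithm can fail because its steps have too small a sum. Huang & Zhang (2026) study failure of this kind for direct search with exact values and random directions. Here the cause is the noise.

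The first lemma is geometric. A *plan* specifies, for each iteration in turn, whether it is to be a reflection or a contraction and which newly evaluated point is to become the pivot. It may depend on the structures produced so far.

LEMMA 4.1. *For all $K,\delta>0$ there is a $J$ with the following property. If $|v^k-x^\circ|\le Kh_k$, then there is a plan of at most $J$ iterations, beginning and ending with a contraction, whose final structure lies entirely within $\delta h_k$ of $x^\circ$.*

*Proof.* Let the current pivot $v$ be at distance $\rho$ from $x^\circ$, and write $x^\circ-v=\rho u$ with $|u|=1$. Contract, to level $l$ say. Take as pivot a point $v'$ maximizing $u^Tx$ on the new structure, let $x'$ minimize it, and put $w=v'-x'$. By (2.1), $u^Tw\ge z_1\Delta_l$ and $|w|\le z_2\Delta_l$.

The reflected structure contains $v'$ and $v'+w$. By induction, successive reflections can have the pivots $v'+w,v'+2w,\dots$. For some $t$ with $0\le t\le\rho/(z_1\Delta_l)$, the point $v+tw$ is within $\kappa\rho$ of $x^\circ$, where $\kappa=(1-z_1^2/z_2^2)^{1/2}<1$. After $\lfloor t\rfloor$ reflections the pivot is therefore within $\kappa\rho+2z_2\Delta_l$ of $x^\circ$.

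Repeat this at successive levels. Measured in units of $h_k$, the resulting bounds on the distance tend to zero, and both they and the bounds on $t$ are independent of $h_k$. After a fixed number of repetitions, one more contraction completes the plan. ☐

LEMMA 4.2. *Suppose that $|\nabla f|\le\epsilon/(2z_2)$ on the closed ball with center $v^k$ and radius $r$. Given $\mathcal F_k$, the probability that a later pivot is more than $r/2$ from $v^k$ before any further expansion has occurred is at most*
$$\frac{4z_2}{\theta_1^{m-1}r}\sum_{l\ge l_k}\frac{\Delta_l}{q_l(\epsilon)}. \tag{4.1}$$

*Proof.* We may assume that $4z_2h_k\le r$, since otherwise (4.1) exceeds 1. Stop the algorithm at the first expansion, or when the pivot is first more than $r/2$ from $v^k$.

Consider an iteration $i$ at level $l$ before stopping, and a newly evaluated point $x\in T^i$. With probability $q_l(\epsilon)$ its error is less than $-\epsilon\Delta_l$. In that case either the level changes, or there is a reflection with $y_{i+1}<f(x)-\epsilon\Delta_l$. After such a reflection, the points of $T^{i+1}$ lie within $2z_2\Delta_l$ of both $v^i$ and $x$. So they lie in the ball and have true values at least $f(x)-\epsilon\Delta_l$. With probability at least $\theta_1^{m-1}$ all the new errors on $T^{i+1}$ are non-negative, and a contraction follows.

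Thus level $l$ is left within two iterations with conditional probability at least $\theta_1^{m-1}q_l(\epsilon)$, and it is not revisited before stopping. The expected number of iterations at that level is at most $2/(\theta_1^{m-1}q_l(\epsilon))$. A reflection or contraction moves the pivot by at most $z_2\Delta_l$, so Markov's inequality gives (4.1). ☐

THEOREM 4.3. *Suppose that B1, B2 and B3 hold, and that each $\xi_l$ is symmetric and unbounded, with a law not depending on $x$. Let $0<|\nabla f(x^\circ)|<\epsilon^*/(2z_2)$. For any initial structure, contraction rule and thresholds, and any neighborhood of $x^\circ$, there is a positive probability that $v^i$ converges to a non-stationary point in that neighborhood. Consequently, all cluster points are stationary with probability 1 if and only if $\epsilon^*=0$.*

*Proof.* Choose $\epsilon<\epsilon^*$ and a closed ball $\mathcal B$ inside the neighborhood, with center $x^\circ$ and radius $2r$, on which $0<|\nabla f|\le\epsilon/(2z_2)$. The series in (3.1) converges and $q_l(\epsilon)=p_l(\epsilon)/2$. So there is an $L$ such that (4.1) is at most $1/4$ when $l_k\ge L$. We increase $L$ so that $\mathrm{Prob}(|\xi_l|\le1)>0$ for $l\ge L$. Put $\Gamma=4C_0(2+\max_{\mathcal B}f-f_*)$.

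The errors are unbounded in both directions, so $b_0<f_*-\Gamma$ with positive probability. Also, each step of any plan has positive conditional probability: we make the value at the intended pivot low enough and the other new values high enough.

Follow the plan of Lemma 4.1, with $\delta$ so small that the final structure lies within $r$ of $x^\circ$ and, by (2.1), has level at least $L$. On that structure we prescribe no pivot, and require the errors to be at most 1 in absolute value. With positive probability we thus reach an iteration $k$ at which
$$l_k\ge L,\qquad|v^k-x^\circ|\le r,\qquad|e_k|\le1,\qquad b_k<f_*-\Gamma.$$

A later expansion requires some $A_i>\Gamma$, which has conditional probability at most $1/4$ by (3.3). By Lemma 4.2, with conditional probability at least $1/2$ all later pivots lie in $\mathcal B$. They then converge by Lemma 3.3.

Finally, $\nabla f$ is continuous, vanishes at a minimizer and is not identically zero. So a suitable $x^\circ$ exists whenever $\epsilon^*>0$, and the last statement follows from Theorem 3.4. ☐

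For this kind of noise the gradient bound of Theorem 3.4 is therefore sharp up to the factor $4z_2/z_1$. We record two special cases.

For Normal noise put $t=\epsilon\Delta_l/\sigma_l$. For each $\delta>0$ there is a $c_\delta>0$ with $c_\delta e^{-(1+\delta)t^2/2}\le p_l(\epsilon)\le e^{-t^2/2}$. Substituting in (3.1) gives
$$\epsilon^*=\lambda\sqrt{2\log2}.$$
So, under B2, the condition $\lambda=0$ is necessary and sufficient for every $f$ satisfying B1.

Next, the exponent in Corollary 3.5(b) cannot be reduced. Let $N_l=\lceil\Delta_l^{-\beta}\rceil$ with $0<\beta<(p+1)/(p-1)$. Choose $p'>p$ with $\beta(p'-1)-p'<1$, and let $W$ be symmetric with $\mathrm{Prob}(|W|>t)=t^{-p'}$ for $t\ge1$. Then $E|W|^p<\infty$. Independent symmetric variables satisfy $\mathrm{Prob}(|\sum W_j|>t)\ge\frac12\mathrm{Prob}(\max|W_j|>t)$ (Feller 1971, Section V.5). Hence, for some $c>0$,
$$p_l(1)\ge c\min\big(1,\Delta_l^{\beta(p'-1)-p'}\big).$$
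So $\epsilon^*\ge1$ and Theorem 4.3 applies.

When the thresholds are bounded away from zero, failure can be certain. To prove this we show that, near a stationary point, short plans are followed with probability bounded away from zero.

LEMMA 4.4. *Suppose that the noise is standard, $\inf_l\sigma_l/\Delta_l^2>0$, and $f(x)-f(x^*)=O(|x-x^*|^2)$ near $x^*$. For each $K$ there is a $\pi_0>0$ with the following property. If $l_k$ is large enough, and $v^k$ and $x^\circ$ lie within $Kh_k$ of $x^*$, then, given $\mathcal F_k$, with probability at least $\pi_0$ there is an $i>k$ with*
$$l_i\ge l_k,\qquad|v^i-x^\circ|\le h_k,\qquad|e_i|\le s_i.$$

*Proof.* We may take $f(x^*)=0$. Let $J$ be given by Lemma 4.1 for the constants $2K+z_2$ and $\delta=1$. In the next $J+1$ iterations, every point evaluated is within $O(h_k)$ of $x^*$ and so has true value $O(s_k)$. By B2 its error has standard deviation within a constant factor of $s_k$. Now $\xi_l/\sigma_l$ converges in distribution to $N(0,1)$. So, when $l_k$ is large, each new value falls in any prescribed interval $(as_k,(a+1)s_k)$ with $|a|\le J$ with conditional probability bounded away from zero.

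If $y_k>s_k$, we first force a reflection by placing the new values on $T^k$ in $(0,s_k)$ and those on $U^k$ in $(s_k,2s_k)$. In either case the pivot value is now at most $s_k$, and the plan of Lemma 4.1 is available.

At the $j$th iteration of the plan, place the value of the intended pivot in $(-js_k,-(j-1)s_k)$ and all other new values in $(s_k,2s_k)$. On the final structure require instead that each error be at most its standard deviation in absolute value. The plan is then followed, and we have imposed a bounded number of conditions, each with probability bounded away from zero. ☐

We shall use two standard facts. The first is Lévy's zero-one law: if $\mathcal H$ is an event determined by the whole history, then $\mathrm{Prob}(\mathcal H\mid\mathcal F_k)\to1$ almost surely on $\mathcal H$. The second is that a bounded sequence whose successive differences tend to zero has a connected set of cluster points. Such a sequence converges if that set is countable.

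THEOREM 4.5. *Suppose that B1 and B2 hold, $\nabla f$ is locally Lipschitz, and $f$ has at most countably many stationary points. If the noise is standard, $\lambda>0$ and $\inf_l\eta_l>0$, then with probability 1 the pivots converge to a non-stationary point.*

*Proof.* By Lemma 3.2, $b_i$ is bounded below, so there are only finitely many expansions. Fix a stationary point $x^*$ and an integer $I$. Let $\mathcal H$ be the event that $v^i\to x^*$ with no expansion from iteration $I$ onwards. By Lemma 3.3 and the second fact above, it suffices to show that $\mathrm{Prob}(\mathcal H)=0$.

We begin with a tail bound. Let $0<\epsilon\le1$, $t=\epsilon\Delta_l/\sigma_l$ and $j=\lfloor2t^2\rfloor+1$. For sample means, $j/N_l\to0$ uniformly in $\epsilon$. So for large $l$ we can divide the sample into $j$ blocks, each of size at least $N_l/(2j)$. By the central limit theorem, each block sum is less than minus its own standard deviation with probability at least $1/10$. If this happens in all the blocks, then $\xi_l<-t\sigma_l$. A Normal error can be divided into $j$ independent summands in the same way. Thus $q_l(\epsilon)\ge10^{-1-2t^2}$. Since $\lambda>0$, there is an $a_0>0$ with
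$$q_l(\epsilon)\ge\tfrac1{10}\,2^{-a_0\epsilon^2l}\qquad\text{for all large $l$ and all }0<\epsilon\le1. \tag{4.2}$$

Near $x^*$ we have $|\nabla f(x)|\le\Lambda|x-x^*|$ for some $\Lambda>0$. Let $r=|v^k-x^*|>0$, and apply Lemma 4.2 with radius $r$ and $\epsilon=4z_2\Lambda r$. Put $a=a_0(4z_2\Lambda)^2$, and fix $r_0>0$ so small that these estimates apply for $r\le r_0$ and $ar_0^2\le1/2$. For $r\le r_0$ and large $l_k$, (4.2) bounds (4.1) by
$$C\,\frac{h_k}{r}\,2^{ar^2l_k}.$$
If $Kh_k\le r\le l_k^{-1/2}$, this is at most $C2^a/K$. If $l_k^{-1/2}<r\le r_0$, it is at most $C\sqrt{l_k}\,2^{-l_k/2}$. We can therefore fix $K$ so that $\mathrm{Prob}(\mathcal H\mid\mathcal F_k)\le1/2$ whenever $k\ge I$, $l_k$ is large and $Kh_k\le r\le r_0$.

If instead $|v^k-x^*|<Kh_k$, apply Lemma 4.4 with a target at distance $(K+1)h_k$ from $x^*$. With probability at least $\pi_0$ the algorithm reaches a state of the kind just considered. Hence $\mathrm{Prob}(\mathcal H\mid\mathcal F_k)\le1-\pi_0/2$ whenever $k\ge I$, $l_k$ is large and $|v^k-x^*|\le r_0$. On $\mathcal H$ these conditions hold for all large $k$, so Lévy's law gives $\mathrm{Prob}(\mathcal H)=0$. ☐

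For example, take $f(x)=(1+|x|^2)^{1/2}$, $\eta_l=1$ and Normal noise with $\sigma_l=\Delta_l/\sqrt{l+1}$. The noise tends to zero faster than the step size, and yet the algorithm misses the minimizer with probability 1. So the factor $\Delta^{k_2}$ in the theorem of Anderson and Ferris cannot be replaced by an arbitrary factor tending to zero.

**5. Convergence to a local minimum.** Noise is known to keep stochastic approximation away from unstable points (Pemantle 1990), and Dzahini & Wild (2024) obtain second order results for a stochastic direct search in random subspaces. In the following theorem the directions may be fixed, and none of them need be a direction of negative curvature.

THEOREM 5.1. *Let $f$ be twice continuously differentiable, with compact lower level sets and a nonsingular Hessian at each stationary point. Suppose that the noise is standard and $c_1\Delta_l^2\le\sigma_l\le c_2\Delta_l^2$ for constants $c_1,c_2>0$. Then, for any initial structure, contraction rule and thresholds, $v^i$ converges with probability 1 to a strict local minimizer.*

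*Proof.* Assumption B2 holds, and $\epsilon^*=0$ because $p_l(\epsilon)=O(\Delta_l^2)$ by Chebyshev's inequality. The stationary points are isolated and hence countable. So, by Theorem 3.4, the pivots converge to one of them.

Let $x^*$ be a stationary point whose Hessian has a unit eigenvector $u$ with negative eigenvalue, and take $f(x^*)=0$. We must show that $\mathcal H=\{v^i\to x^*\}$ has probability zero. Near $x^*$ we have $|\nabla f(x)|\ge\mu|x-x^*|$ and $|f(x)|\le\Lambda|x-x^*|^2$, with $\mu>0$. Put
$$\bar y_i=\max(y_i,f(v^i)),\qquad t_i=|v^i-x^*|/h_i.$$

*Step 1: almost surely on $\mathcal H$, $\liminf\bar y_i/h_i^2=-\infty$.* Fix positive integers $K$ and $I$. Let $\mathcal H'$ be the part of $\mathcal H$ on which $\bar y_i\ge-Kh_i^2$ for all $i\ge I$. We show that it has probability zero.

Choose $M_0$ so that, for large $l$, we have $f\le-(K+c_2+1)\Delta_l^2$ within distance $\Delta_l$ of $x^*+M_0\Delta_lu$. Suppose that $k\ge I$, $l_k$ is large and $t_k\le K'$. Lemma 4.4, with target $x^*+M_0h_ku$, gives $\mathrm{Prob}(\mathcal H'\mid\mathcal F_k)\le1-\pi_0$, where $\pi_0$ depends on $K'$ but not on $k$. Since $K'$ is arbitrary, Lévy's law shows that $t_i\to\infty$ almost surely on $\mathcal H'$.

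On $\mathcal H'$, for large $i$, define
$$\Phi_i=(K+\bar y_i/h_i^2)^{1/2},\qquad Z_i=\max(A_{i-2},A_{i-1},A_i)/h_i^2,$$
and let $\beta=z_1\mu/8$. We consider two cases.

Case 1: $Z_i\le\beta t_i$. By (3.6), $y_i-F(T^i)\ge5\beta t_ih_i^2$. So there is no contraction, and $\bar y_{i+1}\le\bar y_i-4\beta t_ih_i^2$. Whether $h_{i+1}$ is $h_i$ or $2h_i$, it follows that
$$\Phi_{i+1}^2\le\Phi_i^2+K-\beta t_i\le\Phi_i^2-\beta t_i/2.$$
Also $\Phi_i^2\le K+\Lambda t_i^2+\beta t_i=O(t_i^2)$. Hence $\Phi_{i+1}\le\Phi_i-c_3$ for a constant $c_3>0$.

Case 2: $Z_i>\beta t_i$. Here
$$\Phi_{i+1}^2\le K+4\Lambda(t_i+2z_2)^2+4Z_i=O(Z_i^2).$$

Since $t_i\to\infty$, there is a constant $C$ such that, for every $M$ and all sufficiently large $i$,
$$\Phi_{i+1}-\Phi_i\le-c_3+CZ_i\mathbf 1\{Z_i>M\}. \tag{5.1}$$
The variables $Y_i=16A_i/h_i^2$ have uniformly bounded conditional second moments, and $Z_i\le\max(Y_{i-2},Y_{i-1},Y_i)$. The conditional mean of $Y_i\mathbf 1\{Y_i>M\}$ is therefore $O(1/M)$. By the strong law for martingale differences of bounded variance, with probability 1,
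$$\limsup_{N\to\infty}\frac1N\sum_{i=2}^NZ_i\mathbf 1\{Z_i>M\}=O(1/M).$$
For large $M$, (5.1) now gives $\Phi_i\to-\infty$, which is impossible. This completes Step 1.

*Step 2: a sufficiently low value is unlikely to be given up.* By Step 1, almost surely on $\mathcal H$ some $b_i$ is negative, while $y_i\to0$. An expansion needs $y_{i+1}<b_i$, so there are only finitely many expansions. It is thus enough to consider the part $\mathcal H_I$ of $\mathcal H$ with no expansion from iteration $I$ onwards. The estimate we need is similar to Lemmas 3.2 and 3.3 of Anderson & Ferris (2001).

Consider the run of iterations from an iteration $j$ at level $l$ up to the next change of level, and let $t\ge1$. During the run, $y_i$ decreases and is at most $\bar y_j$. Take $c$ and $\theta$ from Lemma 3.1(a). For each integer $a\ge0$, the expected number of iterations of the run with
$$ac\sigma_l\le\bar y_j-y_i<(a+1)c\sigma_l$$
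is at most $1/\theta$. At such an iteration, a reflection to a pivot with true value above $\bar y_j+t\sigma_l$ requires an error below $-(t+ac)\sigma_l$. By Chebyshev's inequality, the run contains such a reflection with probability at most
$$\frac m\theta\sum_{a\ge0}(t+ac)^{-2}=O(1/t).$$
If the run ends in a contraction, the errors on the contracted structure are all at most $t\sigma_l$ in absolute value, except with probability at most $mR^2/t^2$. So, for a constant $C'\ge1$, the probability that the run ends in a contraction after which $\bar y$ exceeds $\bar y_j+3t\sigma_l$ is at most $C'/t$.

Starting at an iteration $k\ge I$, apply this at the levels $l_k+a$, $a=0,1,\dots$, with $t=4C'2^a$. With conditional probability at least $1/2$, either there is an expansion or, at the start of every later level,
$$\bar y\le\bar y_k+12C'\sum_{a\ge0}2^a\sigma_{l_k+a}\le\bar y_k+24C'c_2h_k^2.$$
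If $\bar y_k<-24C'c_2h_k^2$, both alternatives exclude $\mathcal H_I$, and so $\mathrm{Prob}(\mathcal H_I\mid\mathcal F_k)\le1/2$. By Step 1 this happens infinitely often, almost surely on $\mathcal H_I$. Lévy's law gives $\mathrm{Prob}(\mathcal H_I)=0$. ☐

**6. Discussion and Conclusions.** Under B1, B2 and B3 we have shown that the algorithm of Anderson and Ferris needs no lower bound on its expansion thresholds. This settles the question at the end of their paper, without the condition $\sum\eta_l=\infty$ that they proposed. The gradient at its cluster points is controlled by the number $\epsilon^*$. For symmetric unbounded noise whose law does not depend on the point, $\epsilon^*=0$ is exactly the condition for all cluster points to be stationary with probability 1.

The results have some limits. The sample sizes refer to a single evaluation, and we make no claim about total computational cost. The necessity results concern this algorithm only. Assumption B3 excludes exact evaluations, although artificial noise can be added to satisfy it. We have not found an exact condition for general asymmetric noise, and we do not know how far Theorem 5.1 extends to degenerate stationary points or to noise of larger order than $\Delta^2$.
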